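# A Short Proof of Robustness for Density Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Jang and Nachum bound how far the core-points of DBSCAN can spread when an adversary adds points to the sample. We give a short, self-contained proof of their bound, whose only probabilistic tools are Markov's inequality and a union bound. The theorem is false exactly as printed, so we repair its hypotheses and justify each repair with a counterexample. The rate and the form of the condition on $k$ are unchanged.

## 1 INTRODUCTION

Density-based procedures such as DBSCAN [4] form clusters from the *core-points* of a dataset: those with at least $k$ data points within distance $\varepsilon$. Suppose that an adversary inspects $n$ i.i.d. samples from a density $f$ on $\mathbb R^D$ and then adds $\ell$ points. How far from the old core-points can a new one be?

The main theorem of Jiang, Jang and Nachum [7, Theorem 1] addresses this question for an $\alpha$-Hölder density with level-set exponent $\beta$. It states that if $k\ge C_l\log(1/\delta)^2\log n+\ell$, then with probability at least $1-\delta$ the distance is at most

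$$
\tilde r:=C\left(\Big(\frac{\ell}{n\varepsilon^D}\Big)^{\frac1\beta}+\frac{\log(1/\delta)^{\frac1\beta}(\log n)^{\frac1{2\beta}}}{(k-\ell)^{\frac1{2\beta}}}+\Big(\frac kn\Big)^{\frac{\alpha}{\beta D}}\right). \tag{1}
$$

The literal statement is false, and we prove it with four repairs. Examples 1–4 in Section 5 show, in order, why they are needed.

1. The printed curvature assumption is replaced by the decay property that the proof in [7] actually invokes.
2. The constant $C$ depends on a lower bound for the density level $k/(nv_D\varepsilon^D)$, where $v_D$ is the volume of the unit ball.
3. Hölder continuity holds across the boundary of the support.
4. In (1), $\delta$ stays away from $1$. We take $\delta\le 1/2$.

Repairs 2 and 4 are used only to convert our bound into the form (1).

The proof in [7] compares the $k$-NN and $(k-\ell)$-NN density estimators. It imports their uniform convergence rates from [3], and those rest on Vapnik–Chervonenkis (VC) inequalities for relative deviations. We use none of these results. Since the algorithm finds its core-points at a single radius, a grid suffices to show that the count in an $\varepsilon$-ball determines $f$, up to a small error, throughout that ball. Three moves then finish the proof: from a new core-point to a nearby sample, from there to a point of slightly higher density, and from there to a nearby sample, which must be an old core-point.

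## 2 ALGORITHM

Let $X$ consist of $n\ge2$ i.i.d. samples from a density $f$ with compact support $\mathcal X\subset\mathbb R^D$. Let $X'$ be $X$ together with $\ell$ arbitrary points, which may depend on $X$. Points are counted with multiplicity. Fix $1\le k\le n$ and $0<\varepsilon\le\tilde\varepsilon$. Write $B(x,r)$ for the closed ball and $A\oplus r:=\{x\in\mathbb R^D:d(x,A)\le r\}$.

**Definition 1 (Core-points).** The core-points before and after contamination are

$$
\widehat C:=\{x\in X:|B(x,\varepsilon)\cap X|\ge k\},\qquad \widehat C':=\{x\in X':|B(x,\varepsilon)\cap X'|\ge k\}.
$$

Clearly $\widehat C\subseteq\widehat C'$.

**Algorithm 1 (Robust DBSCAN).** Join two core-points when their distance is at most $\tilde\varepsilon$, and return the connected components.

This is the procedure described in the text of [7, Section 2]. The pseudocode there also lets paths pass through points that are core-points only for the larger radius $\tilde\varepsilon$. Both versions cluster exactly the points of Definition 1, so Theorem 1 below applies to both.

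## 3 ROBUSTNESS

Throughout, we use the notation

$$
N(x):=|B(x,\varepsilon)\cap X|,\qquad V:=nv_D\varepsilon^D,\qquad \lambda:=\frac kV,\qquad \theta:=\sqrt{\frac{\log(n/\delta)}{k}},\qquad M:=\|f\|_\infty .
$$

### 3.1 Regularity Assumptions

**Assumption 1 (Smoothness).** There are $0<\alpha\le1$ and $C_\alpha>0$ with $|f(x)-f(y)|\le C_\alpha|x-y|^\alpha$ for all $x,y\in\mathbb R^D$.

Let $L_f(a):=\{x\in\mathcal X:f(x)\ge a\}$, and fix $\beta,C_\beta>0$.

**Assumption 2 (Decay at level $a$).** We have $a\le M$, and for all $t\ge0$,

$$
L_f(a-t)\subseteq L_f(a)\oplus(t/C_\beta)^{1/\beta}.
$$

This is exactly the implication used between displays (3) and (4) of [7]. As there, it is needed at one level only, slightly above $\lambda$.

### 3.2 Supporting Results

**Lemma 1 (Ball counts).** *Under Assumption 1 there is $C_0\ge C_\alpha$, depending only on $f$, with the following property. Let $0<\delta<1$, $k>\log(n/\delta)$ and $\lambda\le M$. With probability at least $1-\delta$,*

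$$
\left|\frac{N(x)}V-f(y)\right|\le\eta:=C_0(\theta+\varepsilon^\alpha)\qquad\text{for all }x,y\in\mathbb R^D\text{ with }|x-y|\le\varepsilon. \tag{2}
$$

*Proof.* Note that $\theta<1$. The number $S$ of samples in a fixed ball is binomial, with mean $\mu$, say. For $s=\pm\theta$ we have $\mathbb E e^{s(S-\mu)}\le e^{\mu(e^s-1-s)}\le e^{\theta^2\mu}$. By Markov's inequality, for any $c>0$ the bound

$$
|S-\mu|\le\theta\mu+c\theta k \tag{3}
$$

fails with probability at most $2e^{-c\theta^2k}=2(\delta/n)^c$.

Consider the balls $B_\pm(g):=B(g,(1\pm\theta)\varepsilon)$ with $g$ in the grid $(\theta\varepsilon/\sqrt D)\,\mathbb Z^D$. Those that miss $\mathcal X$ satisfy (3) almost surely. The others number at most

$$
2\Big(1+\sqrt D\,\big(4+\operatorname{diam}(\mathcal X)/\varepsilon\big)/\theta\Big)^D.
$$

Since $\theta^{-2}\le n/\log2$ and $\varepsilon^{-D}=nv_D\lambda/k\le nv_DM$, this is at most $n^c/2$ for some $c\ge1$ depending only on $f$. So with probability at least $1-\delta$, all the balls satisfy (3).

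Given $x$ and $y$, choose a grid point $g$ within $\theta\varepsilon$ of $x$. Then

$$
B_-(g)\subseteq B(x,\varepsilon)\subseteq B_+(g)\subseteq B(y,4\varepsilon).
$$

The average $f_\pm$ of $f$ over $B_\pm(g)$ is therefore within $4C_\alpha\varepsilon^\alpha$ of $f(y)$. The mean count of $B_\pm(g)$ is $(1\pm\theta)^DVf_\pm$, so (3) gives

$$
(1-\theta)^{D+1}f_--c\theta\lambda\ \le\ N(x)/V\ \le\ (1+\theta)^{D+1}f_++c\theta\lambda.
$$

As $f_\pm,\lambda\le M$, we obtain $|N(x)/V-f(y)|\le(2^{D+1}+c)M\theta+4C_\alpha\varepsilon^\alpha$. □

### 3.3 Guarantees on Core-Points

**Theorem 1.** *Let $0<\delta<1$ and $k>\max\{\ell,\log(n/\delta)\}$. Suppose that $f$ satisfies Assumption 1, and Assumption 2 at level $\lambda+\eta$. With probability at least $1-\delta$, simultaneously for all $X'$,*

$$
\widehat C'\subseteq\widehat C\oplus r,\qquad r:=3\left(\frac{\ell/V+2\eta}{C_\beta}\right)^{1/\beta}.
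$$

*In particular, let $\delta\le1/2$ and $\lambda\ge\lambda_0>0$. Then the condition $k\ge5\log(1/\delta)^2\log n+\ell$ suffices, and $\widehat C'\subseteq\widehat C\oplus\tilde r$, where the constant $C$ in (1) depends only on $\lambda_0$, $f$ and the constants in the two assumptions.*

*Proof.* Since $\lambda+\eta\le M$, Lemma 1 applies. Assume (2), and put $L:=L_f(\lambda+\eta)$ and $w:=r/3$. We claim that

$$
\widehat C'\subseteq L\oplus(\varepsilon+w)\qquad\text{and}\qquad L\subseteq\widehat C\oplus\varepsilon. \tag{4}
$$

If $x\in\widehat C'$, then $N(x)\ge k-\ell>0$, so $B(x,\varepsilon)$ contains a sample $u$. By (2), $f(u)\ge\lambda-\ell/V-\eta$. By Assumption 2, $u$ is within $w$ of $L$.

If $z\in L$, then (2) gives $N(y)\ge\lambda V=k$ for every $y\in B(z,\varepsilon)$. Taking $y=z$ shows that this ball contains a sample. Taking $y$ to be that sample shows that it lies in $\widehat C$. This proves (4).

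Thus $\widehat C'\subseteq\widehat C\oplus(2\varepsilon+w)$, and it remains to check that $\varepsilon\le w$. Take a point at distance exactly $\varepsilon$ from the nonempty compact set $L$. Its density is at least $\lambda+\eta-C_\alpha\varepsilon^\alpha\ge\lambda$, so by Assumption 2 it is within $w$ of $L$.

For the last assertion, $n\ge2$ and $\delta\le1/2$ imply $\log(n/\delta)<5\log(1/\delta)^2\log n$. This gives the condition on $k$. Substituting

$$
\frac\ell V=\frac{\ell}{v_Dn\varepsilon^D},\qquad \theta\le\frac{\log(1/\delta)\sqrt{5\log n}}{\sqrt{k-\ell}},\qquad \varepsilon^\alpha\le\Big(\frac{k}{nv_D\lambda_0}\Big)^{\alpha/D}
$$

into $r$ gives the three terms of (1). □

**Remark 1.** The proof of $\widehat C'\subseteq\widehat C\oplus r$ allows $\eta$ to be replaced by any larger number. Hence the level in Assumption 2 may be taken to be the level $A_k$ of [7], with its constant large enough, and (1) still follows.

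This completes the proof of the main theorem. The rest of the paper gives consequences and counterexamples.

### 3.4 Guarantees on Clusters

The next deduction is essentially that of [7, Theorem 2]. It concerns Algorithm 1. For the pseudocode version, [7, Theorem 2] fails (Example 5).

**Theorem 2.** *Let $\mathcal C,\mathcal C'$ be the outputs of Algorithm 1 on $X,X'$, and let $R$ be the least distance between distinct clusters of $\mathcal C$. On the event of Theorem 1, if $r\le\tilde\varepsilon<R-2r$, there is a bijection $\sigma:\mathcal C\to\mathcal C'$ with $K\subseteq\sigma(K)\subseteq K\oplus r$ for all $K\in\mathcal C$.*

*Proof.* Each $K\in\mathcal C$ stays connected. The sets $\sigma(K):=\widehat C'\cap(K\oplus r)$ cover $\widehat C'$. Each is connected because $r\le\tilde\varepsilon$, and no edge joins two of them because $R-2r>\tilde\varepsilon$. □

When $r\le\tilde r$, this range includes the range $\tilde r\le\tilde\varepsilon\le R/2-\tilde r$ of [7].

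## 4 RATES OF CONSISTENCY

The inclusions (4) also give the contamination rate of [7, Corollary 1], with no appeal to the consistency results of [5]. We use Algorithm 1 with the tuning below, and make no claim about the tuning in [7, Theorem 3]. Write $d_H$ for Hausdorff distance.

**Theorem 3.** *Suppose that distinct connected components of $L_f(\lambda)$ are at least $R_\lambda$ apart, and that $2r\le\tilde\varepsilon<R_\lambda-2r$. On the event of Theorem 1, there is a bijection $\sigma$ from these components to $\mathcal C'$ with $d_H(K,\sigma(K))\le r$ for every component $K$.*

*Proof.* By (4) and $L\subseteq L_f(\lambda)\subseteq L\oplus w$, we have $d_H(\widehat C',L_f(\lambda))\le r$. So the sets $\sigma(K):=\widehat C'\cap(K\oplus r)$ cover $\widehat C'$, satisfy $d_H(K,\sigma(K))\le r$, and have no edges between them.

Suppose $\sigma(K)$ split into two nonempty parts with no edge between them. Their $r$-tubes would be disjoint closed sets that both meet $K$ and together cover it. This is impossible because $K$ is connected. □

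**Corollary 1 ($E$-fraction contamination).** *Fix $\lambda>0$ and $R_\lambda$ as above. Suppose that Assumption 1 holds, and that Assumption 2 holds at all levels in $[\lambda,\lambda+\kappa]$ for some $\kappa>0$. Let $0<E<\bar E$ with $\bar E$ sufficiently small, and set*

$$
\ell=\lfloor En\rfloor,\quad k=\lfloor\bar En\rfloor,\quad \varepsilon=\Big(\frac k{nv_D\lambda}\Big)^{1/D},\quad \rho=C\Big((E/\bar E)^{1/\beta}+\bar E^{\alpha/(\beta D)}\Big),
$$

*with $C$ large enough in terms of $f$ and $\lambda$. If $\rho\le\tilde\varepsilon\le R_\lambda/2-\rho$ and $n$ is large, then with probability at least $1-\delta$ the clusters correspond bijectively to the components of $L_f(\lambda)$, with Hausdorff error at most $\rho$. The choice $\bar E=E^{D/(D+\alpha)}$ gives $\rho=O(E^{\alpha/(\beta\alpha+\beta D)})$.*

*Proof.* As $n\to\infty$, we have $\ell/V\to\lambda E/\bar E$ and $\eta\to C_0(\bar E/(v_D\lambda))^{\alpha/D}<\kappa$. So eventually $2r\le\rho$ and Theorem 3 applies. □

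## 5 COUNTEREXAMPLES

The curvature assumption printed in [7] reads

$$
L_f(a)\ominus C_\beta(a'-a)^\beta\subseteq L_f(a')\qquad(0<a\le a'<M), \tag{5}
$$

where $A\ominus s$ is the set of points of $A$ at distance at least $s$ from $\partial A$. All our examples satisfy (5) and have $D=\alpha=\beta=1$. Except in Example 3, we use

$$
f(x)=\big(\tfrac35-|x+\tfrac35|\big)_++\big(\tfrac45-|x-\tfrac45|\big)_+ .
$$

This density is 1-Lipschitz on $\mathbb R$. It satisfies (5) with $C_\beta=1$, since each $x\in L_f(a)$ is at distance $f(x)-a$ from $\partial L_f(a)$.

Except in Example 4, we use the following setup. Fix $\delta=1/2$, a small $\varepsilon$, and $\lambda>t>0$. Take $k=\lceil2\varepsilon\lambda n\rceil$, add $\ell=\lceil2\varepsilon tn\rceil$ points at some $p\in\mathcal X$, and let $n\to\infty$. The condition on $k$ eventually holds for any $C_l$, and $\tilde r\to2C(t+\varepsilon\lambda)$.

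By the Glivenko–Cantelli theorem, almost surely $N(x)/V$ converges uniformly to the average $f_\varepsilon(x)$ of $f$ over $B(x,\varepsilon)$. So eventually $p\in\widehat C'$ if $f_\varepsilon(p)+t>\lambda$, while $\widehat C$ misses any set on which $\sup f_\varepsilon<\lambda$. In each example, every proposed $C$ fails once the small parameter is small enough.

**Example 1 (Condition (5) is insufficient).** Take $p=-3/5$, $\lambda=3/5+\varepsilon$ and $t=2\varepsilon$. Then $f_\varepsilon(p)=3/5-\varepsilon/2$, so $p\in\widehat C'$. But $f_\varepsilon\le3/5$ on $(-\infty,1/2]$. Hence $d(p,\widehat C)\ge1$, whereas $\tilde r=O(\varepsilon)$.

**Example 2 ($C$ must depend on the level).** Assumption 2 holds with $C_\beta=1$ at all levels in $(0,3/5]$. For $|x|\le\varepsilon$ we have $f_\varepsilon(x)=\varepsilon/2+x^2/(2\varepsilon)$. Take $p=0$, $\lambda=\varepsilon/2+\varepsilon^2$ and $t=2\varepsilon^2$. Then $p\in\widehat C'$ and $d(p,\widehat C)\ge\varepsilon^{3/2}$, whereas $\tilde r=O(\varepsilon^2)$.

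**Example 3 (Smoothness on $\mathcal X$ alone is insufficient).** Let $f=3$ on $\mathcal X=\{0\}\cup\bigcup_{j\ge1}[1/j,1/j+4^{-j}]$. Both (5) and Assumption 2 hold trivially. For large $j$, take $\varepsilon=4^{-j}$, $p=1/j$, $\lambda=3/2+\varepsilon$ and $t=2\varepsilon$. Then $f_\varepsilon\le f_\varepsilon(p)=3/2$ within distance $1/(2j^2)$ of $p$. So $p\in\widehat C'$ and $d(p,\widehat C)\ge1/(2j^2)$, whereas $\tilde r=O(4^{-j})$.

**Example 4 ($\delta$ cannot tend to $1$ in (1)).** Take $\lambda=7/10$. Assumption 2 holds with $C_\beta=1/30$ at all levels in $[2/3,4/5]$. Let $I(s):=s\log(7s/6)-s+6/7$, which is positive and increasing for $s>6/7$. For small $\tau>0$, set

$$
k=\lceil\log n/I(1-\tau)\rceil,\qquad \ell=\lceil2\tau k\rceil,\qquad \varepsilon=k/(2n\lambda),\qquad \delta=e^{-1/\log n}.
$$

For large $n$, the printed condition on $k$ holds and $\tilde r=O(\tau)$. By Stirling's formula, for $s>6/7$, a ball count of mean $(6/7+o(1))k$ reaches $(s+o(1))k$ with probability $e^{-(I(s)+o(1))k}$. Hence there is $b>0$ for which both of the following hold.

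- By a union bound over the samples, $\widehat C$ meets $(-\infty,1/2]$ with probability at most $n^{-b}$.
- Within $1/\log n$ of $-3/5$ there are $n^{1-o(1)}$ disjoint $\varepsilon$-balls, each containing at least $k-\ell$ samples with probability at least $n^{b-1}$.

For multinomial counts, the probability that all fall below given thresholds is at most the product of the individual probabilities [8]. So except with probability $\exp(-n^{b-o(1)})$, one of these balls contains at least $k-\ell$ samples, and the adversary can make its center a core-point. The claimed inclusion therefore holds with probability at most $2n^{-b}<1-\delta$.

**Example 5 (The pseudocode version can merge clusters).** Take $p=0$, $\lambda=1/2$ and $t=\varepsilon$, so that $k/n\to\varepsilon$ and $\ell/n\to2\varepsilon^2$. Define $\tilde\varepsilon$ by $\frac54\tilde\varepsilon^2=\varepsilon-\varepsilon^2$. For $|x|\le\tilde\varepsilon$, the ball $B(x,\tilde\varepsilon)$ has mass $\tilde\varepsilon^2+x^2$. Thus $X$ has no $\tilde\varepsilon$-core-point in $[-\tilde\varepsilon/2,\tilde\varepsilon/2]$, and the pseudocode returns two clusters, with $R\to1$. The hypothesis $\tilde r\le\tilde\varepsilon\le R/2-\tilde r$ of [7, Theorem 2] holds.

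After the addition, there is a fixed $s>0$ such that all samples $x\in[-1,7/5]$ with $|x|\ge\tilde\varepsilon/2-s$ are $\tilde\varepsilon$-core-points. The two clusters merge.

## 6 RELATED WORKS

The robustness problem, the bound (1), and the observation that a new core-point has $k-\ell$ clean neighbors are due to [7]. We know of no later proof or correction of that theorem. Its argument draws on the $k$-NN bounds of Dasgupta and Kpotufe [3], which use the uniform bounds over balls of Chaudhuri and Dasgupta [2].

Sriperumbudur and Steinwart [11] viewed DBSCAN as thresholding a kernel density estimator whose kernel is the indicator of a ball. Wang, Lu and Rinaldo [13] developed this view. Lemma 1 is an estimate of the kind used in those works, where it comes from empirical process theory.

Discretization with a Chernoff bound is a standard device. In density clustering, Balakrishnan et al. [1] replace uniformity over all balls by uniformity over balls centered at samples and net points. Placing an estimate between nearby level-sets is also standard [9, 12], and decay conditions like Assumption 2 appear in [5, 6, 10]. Our contribution is the short, complete derivation of the robustness bound from these elementary ideas, together with the correction of its statement.

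## 7 CONCLUSION

With its hypotheses repaired, the robustness theorem of [7] follows from one elementary estimate on ball counts. Adding $\ell$ points lowers the effective density threshold by at most $\ell/V$, sampling and smoothing cost another $2\eta$, and the decay condition turns this gap in level into a distance.
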